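# A Cube-Root Law for Interior Point Methods in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fountoulakis, Gondzio and Zhlobich designed a matrix-free interior point method (IPM) for Compressed Sensing, with the goal of recovering a signal of length $n$ in $O(\log n)$ iterations. The standard worst-case bound for IPMs is of order $\sqrt n$. We show that, for path-following methods on these problems, the correct order is $n^{1/3}$.

Let the $m\times n$ measurement matrix have orthonormal rows and a small restricted isometry constant $\delta$. For every $k$-sparse signal, an inexact predictor–corrector method halves the duality gap in $O_\delta\big((kn/m)^{1/3+O(\delta)}\big)$ iterations. The proof shows that the central path has almost $3/2$ derivatives in a Sobolev sense. Conversely, on every such matrix with nearly optimal parameters and at least $n^{1/3}$ rows, some sparse signals force $n^{1/3-o(1)}$ iterations on any method confined to the Euclidean neighbourhood of the path. We also prove a polynomial lower bound for long-step methods. All results apply to random partial cosine and Hadamard matrices.

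**Keywords:** Interior Point Methods, Iteration Complexity, Central Path, Compressed Sensing, Restricted Isometry Property.

## 1 Introduction

A vector $\hat x\in\mathbb R^n$ with at most $k$ nonzero entries is to be recovered from measurements $b=A\hat x+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is noise. The usual decoder is Basis Pursuit Denoising [3],
$$
\min_{x\in\mathbb R^n}\ \|x\|_1+\frac1{2\tau}\|Ax-b\|_2^2. \tag{1}
$$
For $\tau=0$ we read (1) as Basis Pursuit, with the constraint $Ax=b$.

Fountoulakis, Gondzio and Zhlobich [7] set two targets for an IPM applied to (1): cheap iterations, and only $O(\log n)$ of them. They addressed the first with a preconditioner based on the restricted isometry property (RIP). For the second they gave numerical evidence. This paper asks what their assumptions on $A$ imply about the number of iterations.

The closest upper bounds are the following.

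- General path-following methods need $O(\sqrt n)$ iterations to halve the gap [11, 17]. A different barrier gives $\tilde O(\sqrt m)$ for linear programs [10].
- Sonnevend, Stoer and Zhao [14] bounded the iteration count by a curvature integral, and obtained exponents below $1/2$ for some special classes. See [19] for complementarity problems.
- Vladu [16] proved an $O(n^{1/3})$ bound for quadratic programs with M-matrices. His argument uses the entrywise nonnegativity of the inverse, which is not available for (1).

The closest lower bounds are these.

- Specially constructed linear programs require $\Omega(n^{1/3})$ iterations [14, 15]. Stronger bounds come from redundant Klee–Minty cubes [4] and from tropical constructions [1].
- Dunagan, Spielman and Teng [5, §1.7] pointed out that the examples of [15] are very ill-conditioned. They asked whether a polynomial lower bound holds for well-conditioned programs.

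Our results are governed by the quantity $\nu=kn/m\le n$.

1. A standard predictor–corrector method needs $O_\varepsilon(\nu^{1/3+\varepsilon})$ iterations per halving of the gap, provided the RIP constant is at most a small multiple of $\varepsilon$ (Theorem 1). The bound is deterministic, and it allows noise and inexact Newton directions.
2. On every RIP matrix with orthonormal rows, signals with random magnitudes force $\tilde\Omega(\min\{k,\sqrt{n/m}\})$ iterations in the Euclidean neighbourhood (Theorem 2). If the RIP parameters are optimal up to logarithms, a suitable support and signs raise this to $\tilde\Omega(\min\{k,\nu^{1/3}\})$ (Theorem 3).
3. On sufficiently incoherent matrices with $n/m\asymp k^2$, long-step methods also need $\Omega(\nu^{1/3})$ iterations (Theorem 4).

For example, for a random partial cosine matrix with $m=n/4$ and nearly maximal sparsity, the worst-case count is $n^{1/3}$ up to logarithmic factors. Our hard instances have Renegar condition number $O(\sqrt n)$, so they also answer the question of [5] for these methods.

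The upper bound rests on a theorem of Bourdaud and Meyer [2] and Oswald [12]: the map $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $0<s<3/2$. We write the central path as the solution of an equation whose nonlinearity is an average of absolute values. The RIP makes the coupling in this equation weak, and this yields a bound on the path in $H^{3/2-\varepsilon}$. Regularity of order $s$ then gives $\nu^{1/(2s)}$ iterations.

These are results about IPMs. First-order methods can converge much faster under RIP-type conditions [18], and methods that recentre by solving a nonlinear equation [9] fall outside our lower bounds.

Section 2 states the assumptions on $A$. Section 3 describes the central path and the algorithm. Section 4 proves the upper bound, and Section 5 the lower bounds.

## 2 Properties of the Measurement Matrices

Put $\rho=m/n$, so that $\nu=k/\rho$. Let $a_i$ be the $i$th column of $A$, and $A_S$ the submatrix with columns in $S$. We use the two properties singled out in [7], the first in its exact form.

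- **P1:** $AA^T=I_m$ and $\rho\le1/2$.
- **P2$(K,\delta)$:** $\|\rho^{-1}A_S^TA_S-I\|\le\delta$ whenever $|S|\le K$.

Unmarked norms are Euclidean or spectral. Products, quotients and functions of vectors are taken componentwise. We write $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$.

A *random partial transform* consists of $m$ distinct rows, chosen uniformly at random, of an orthogonal matrix with entries bounded by $\sqrt{2/n}$. The discrete cosine and Hadamard matrices are examples. By [13] and [6, Ch. 12], it satisfies P2$(K,\delta)$ with probability $1-o(1)$ if
$$
m\ge C\delta^{-2}K\log^4n. \tag{2}
$$

Until the end of Section 5.2 we assume P1, P2$(K,1/2)$ for some $K\ge160k$, and
$$
\|e\|\le\tau\sqrt\nu .
$$
In particular $m\ge160k$. The last condition says that the regularization is not below the noise level.

## 3 Primal–Dual Problems and the Central Path

### 3.1 The central path

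Write $x=u-v$, $z=[u;v]$ and $F^T=[A\ \ {-A}]$. A point is *strictly feasible* if
$$
F^Tz+\tau y=b,\qquad s=\mathbf 1-Fy,\qquad z,s>0 .
$$
Its duality gap is $z^Ts$. For $\tau>0$ this is the primal–dual pair of [7], with the slacks divided by $\tau$.

Let $\mathcal L$ be the space of pairs $(\Delta z,\Delta s)$ such that $F^T\Delta z+\tau\Delta y=0$ and $\Delta s=-F\Delta y$ for some $\Delta y$. On $\mathcal L$ we have $\Delta z^T\Delta s=\tau\|\Delta y\|^2\ge0$. Hence $s\Delta z+z\Delta s=f$ implies
$$
\|\sqrt{s/z}\,\Delta z\|^2+\|\sqrt{z/s}\,\Delta s\|^2\le\|f/\sqrt{zs}\|^2. \tag{3}
$$

The central point with parameter $\mu>0$ is the strictly feasible point with $zs=\mu\mathbf 1$. Put $\gamma=A^Ty$, so that $s=[\mathbf 1-\gamma;\mathbf 1+\gamma]$. The vector $y(\mu)$ maximizes the strongly concave function $b^Ty-\frac\tau2\|y\|^2+\mu\sum_i\log(1-\gamma_i^2)$. It is therefore unique and smooth in $(\mu,b)$.

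On $(-1,1)$ define
$$
\varphi(\gamma)=\frac{2\gamma}{1-\gamma^2},\qquad \psi(\gamma)=\varphi(\gamma)-2\gamma=\frac{2\gamma^3}{1-\gamma^2}.
$$
On the path $x=\mu\varphi(\gamma)$, and P1 gives
$$
\beta y+A\chi=b,\qquad\text{where }\ \beta=\tau+2\mu,\quad \chi=\mu\psi(\gamma). \tag{4}
$$
Since $\chi_i\gamma_i\ge0$, it follows that $\|y\|\le\|b\|/\beta$.

Let $D=\mu\,d/d\mu$, $p=Dz/z$ and $q=Ds/s$. Then $p+q=\mathbf 1$. The curvature of [14] is $\kappa=\|pq\|^{1/2}$.

**Lemma 1.** *The following hold at every central point.*

*(a) $\|y\|\le5\sqrt\nu$. Hence $\|\gamma_T\|^2\le37.5k$ for $|T|\le K$, and fewer than $150k$ indices have $|\gamma_i|>1/2$.*

*(b) $\|\hat x-\chi\|\le13\beta\sqrt k/\rho$.*

*(c) $\|Dy\|\le5\sqrt\nu$ and $\|q\|\le8\sqrt\nu$.*

*Proof.* Let $Y=\|y\|/\sqrt\nu$, which tends to $0$ as $\mu\to\infty$. Suppose that $Y\le5$. The two consequences in (a) then follow from P2.

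Let $S$ consist of the support of $\hat x$ and the indices with $|\gamma_i|>1/2$, and let $N$ be its complement. With $h=\hat x-\chi$, equation (4) reads $\beta y=A_Sh_S+g$, where $g=e-A_N\chi_N$. For $|\gamma_i|\le1/2$ we have $|\psi(\gamma_i)|\le\frac23|\gamma_i|$. Therefore
$$
\|\chi_N\|\le\tfrac13\beta\|y\|,\qquad \|g\|\le\beta\sqrt\nu\,(1+Y/3),\qquad \|h_S\|\le\sqrt{2/\rho}\;\beta\sqrt\nu\,(1+4Y/3).
$$
Off the support of $\hat x$ we have $h_i\gamma_i\le0$. Hence $\beta\|y\|^2\le\sqrt k\|h_S\|+\|g\|\|y\|$, that is,
$$
Y^2\le\sqrt2\,(1+4Y/3)+Y(1+Y/3).
$$
This fails at $Y=5$. By continuity $Y<5$ for all $\mu$, which proves (a). The bounds on $h_S$ and $\chi_N$ give (b).

For (c), apply $D$ to $\tau y+\mu A\varphi(\gamma)=b$ and take the inner product with $Dy$. Using $\varphi^2\le2\gamma^2\varphi'$ we obtain
$$
\|q\|^2=\sum_i\varphi'(\gamma_i)(D\gamma_i)^2\le\sum_i|\varphi(\gamma_i)D\gamma_i|\le\sqrt2\,\|y\|\|q\|.
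$$
Also $\sqrt2\|Dy\|\le\|q\|$, because $\varphi'\ge2$. ∎

**Lemma 2.** *Let $(z,s)$ be strictly feasible with $\|zs/\mu-\mathbf 1\|\le\vartheta<1$. Put $f=z/z(\mu)$ and $g=s/s(\mu)$. Then $\|f-\mathbf 1\|+\|g-\mathbf 1\|\lesssim1$, and $1-\vartheta\lesssim f_j,g_j\lesssim1$ for all $j$.*

*Proof.* The difference of the two points lies in $\mathcal L$, so
$$
0\le(f-\mathbf 1)^T(g-\mathbf 1)=\|\sqrt{fg}-\mathbf 1\|^2-\|\sqrt f-\sqrt g\|^2 .
$$
Thus $\|\sqrt f-\sqrt g\|\le\|\sqrt{fg}-\mathbf 1\|\le1$. Together with $1-\vartheta\le f_jg_j\le2$, this bounds the entries. For the norms, use $f-\mathbf 1=\sqrt f(\sqrt f-\sqrt g)+\sqrt{fg}-\mathbf 1$ and the symmetric identity. ∎

### 3.2 The predictor–corrector method

We analyse the method of Mizuno, Todd and Ye [11]. As in [8], the complementarity equations may be solved inexactly.

> **Inexact Predictor–Corrector IPM**
>
> Start from $\mu=\mu_0=6\|b\|$, $y=0$, $s=\mathbf 1$ and $z=\mu_0\mathbf 1+\frac12Fb$. While $\mu>\mu_f$, repeat:
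>
> 1. *Predictor.* Find $(\Delta z,\Delta s)\in\mathcal L$ with $\|s\Delta z+z\Delta s+zs\|\le\mu/100$. Take a step of length $\alpha=\min\{\frac12,\frac15(\mu/\|\Delta z\Delta s\|)^{1/2}\}$, and replace $\mu$ by $(1-\alpha)\mu$.
> 2. *Corrector.* Find $(\Delta z,\Delta s)\in\mathcal L$ with $\|s\Delta z+z\Delta s+zs-\mu\mathbf 1\|\le\mu/100$, and take the full step.

Here $b\ne0$ and $0<\mu_f<\mu_0$. The next lemma is the principle of [14, 19], which we prove for inexact directions.

**Lemma 3.** *The method stops with a gap of at most $3n\mu_f$, after $O\big(1+\int_{\mu_f}^{\mu_0}(1+\kappa)\,d\mu/\mu\big)$ iterations.*

*Proof.* Initially the proximity $\|zs/\mu-\mathbf 1\|$ is at most $1/8$. Along a predictor step it stays below $\frac18+\frac1{100}+\frac2{25}<\frac14$. For the corrector, (3) gives $\|\Delta z\Delta s\|\le(0.26)^2\mu/1.5<0.05\mu$. So the proximity stays at most $1/4$ along that step and ends below $1/8$. This proves positivity of the iterates and the bound on the gap.

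Put $\omega=(1+4\kappa^2)^{1/2}$. From $(p-q)^2=\mathbf 1-4pq$ we see that all entries of $p-q$, $p$ and $q$ are at most $\omega$ in modulus. The direction $-(Dz,Ds)$ lies in $\mathcal L$. In the notation of Lemma 2, its residual in the predictor equation is
$$
-\mu\big[(g-\mathbf 1)p+(f-\mathbf 1)q-(fg-\mathbf 1)\big],
$$
which has norm $O(\mu\omega)$. By (3), the computed direction satisfies $\|\Delta z/z+p/f\|+\|\Delta s/s+q/g\|\lesssim\omega$. Hence $\|\Delta z\Delta s\|\lesssim\mu\omega^2$ and $\alpha\gtrsim1/\omega(\mu)$.

The second derivative of the path in $\mu$, multiplied by $\mu^2$, is $\big(z(Dp-pq),\,-s(Dp+pq)\big)$. It lies in $\mathcal L$, so $\|Dp\|\le\kappa^2$. Since $D(pq)=(q-p)Dp$, we get $|D\kappa^2|\le\omega\kappa^2$ almost everywhere, and thus $|D(1/\omega)|\le1/2$. Each iteration therefore covers an interval on which $\int\omega\,d\mu/\mu\gtrsim1$. ∎

## 4 The Upper Bound

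Fix $0<\varepsilon\le1/4$ and put $r=3-2\varepsilon$. For a scalar or vector function $g$ on $[0,1]$ and an interval $I\subseteq[0,1]$, define
$$
[g]_I^2=\iint_{I\times I}\frac{\|g(t)-g(t')\|^2}{|t-t'|^{2-2\varepsilon}}\,dt\,dt',\qquad \|g\|_H^2=\int_0^1\|g\|^2dt+[g]_{[0,1]}^2 .
$$
This is the norm of $H^{1/2-\varepsilon}$. A dot denotes $d/dt$. We use four immediate facts.

- The squared norm is additive over coordinates.
- $\|Mg\|_H\le\|M\|\|g\|_H$ for a constant matrix $M$.
- $\|g\|_H\lesssim\sup\|g\|+\sup\|\dot g\|$.
- $\|wg\|_H\lesssim(\sup|w|+\sup|\dot w|)\|g\|_H$ for a scalar function $w$.

### 4.1 Three inequalities in one variable

The first lemma is the theorem of [2, 12]. We need the dependence on $\varepsilon$, so we include a proof by the usual route through Hardy's inequality.

**Lemma 4.** *If $f:[0,1]\to\mathbb R$ is smooth, then $\|\frac d{dt}|f|\|_H\lesssim\varepsilon^{-1}\|\dot f\|_H$.*

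*Proof.* We first show that if $g$ has mean zero on an interval $I$ and $t_0\in\bar I$, then
$$
\int_Ig^2|t-t_0|^{2\varepsilon-1}dt\lesssim\varepsilon^{-2}[g]_I^2. \tag{5}
$$
Let $l_j=2^{-j}|I|$ and $I_j=I\cap[t_0-l_j,t_0+l_j]$, so that $l_j\le|I_j|\le2l_j$. Let $m_j$ and $o_j^2$ be the mean and variance of $g$ on $I_j$. Writing the variances as double integrals and summing a geometric series gives $\sum_jl_j^{2\varepsilon}o_j^2\lesssim[g]_I^2$.

We have $m_0=0$ and $|m_{j+1}-m_j|\le2o_j$, so
$$
l_j^\varepsilon|m_j|\le2\sum_{i<j}2^{-\varepsilon(j-i)}\,l_i^\varepsilon o_i .
$$
Young's inequality yields $\sum_jl_j^{2\varepsilon}m_j^2\lesssim\varepsilon^{-2}[g]_I^2$. The part of the integral in (5) over $I_j\setminus I_{j+1}$ is at most $4l_j^{2\varepsilon}(m_j^2+o_j^2)$. This proves (5).

Now let $g=\dot f$. Almost everywhere the derivative of $|f|$ is $G=\operatorname{sgn}(f)g$. Separate the pairs $(t,t')$ that lie in the same component $I$ of $\{f\ne0\}$ from the other pairs. This gives
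$$
[G]_{[0,1]}^2\le[g]_{[0,1]}^2+8\sum_I\sum_{t_0\in\partial I}\int_Ig^2|t-t_0|^{2\varepsilon-1}dt .
$$
If $f$ vanishes at both ends of $I$, then $g$ has mean zero on $I$ and (5) applies. Moreover $\sum_I[g]_I^2\le[g]_{[0,1]}^2$. At most two components remain. For these, extend the integral to $[0,1]$ and apply (5) to $g$ minus its mean. The mean contributes $O(\varepsilon^{-1}\int g^2)$. ∎

Let $\operatorname{clip}(f,l)=\frac12(|f+l|-|f-l|)$, the truncation of $f$ to $[-l,l]$. For smooth $f$ and a smooth level $l=l(t)\ge0$, Lemma 4 gives
$$
\big\|\tfrac d{dt}\operatorname{clip}(f,l)\big\|_H\lesssim\varepsilon^{-1}\big(\|\dot f\|_H+\|\dot l\|_H\big). \tag{6}
$$

The second lemma is an inequality of Gagliardo–Nirenberg type.

**Lemma 5.** *If $f:[0,1]\to\mathbb R$ is smooth, then $\displaystyle\int_0^1\Big(\frac{|\dot f|}{1+|f|}\Big)^rdt\lesssim\varepsilon^{-2}\|\dot f\|_H^2$.*

*Proof.* Fix $M\ge1$. Let $g=\frac d{dt}\operatorname{clip}(f,M)$ and $\Gamma(t)^2=\int_0^1|g(t)-g(t')|^2|t-t'|^{2\varepsilon-2}dt'$. Comparing $g(t)$ with its mean over an interval of length $h\le1$ that contains $t$, we get
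$$
|g(t)|\le2M/h+h^{1/2-\varepsilon}\Gamma(t).
$$
If $|g(t)|\ge4M$, the choice $h=4M/|g(t)|$ gives $|g|^r\le4(4M)^{r-2}\Gamma^2$. Otherwise $|g|^r\le(4M)^{r-2}g^2$. By (6),
$$
\int_{|f|<M}|\dot f|^r\,dt\lesssim M^{r-2}\varepsilon^{-2}\|\dot f\|_H^2 .
$$
Multiply by $M^{-r}$ and sum over $M=1,2,4,\dots$ ∎

The third lemma concerns the variable $\gamma+\theta\psi(\gamma)$. It is a two-sided relative of the primal-minus-dual variable used in smoothing methods for complementarity problems; see [9] and the references there.

**Lemma 6.** *Let $\theta(t)=\theta_*(1+\delta t)$, with $\theta_*>0$ and $0<\delta\le1$. Let $\gamma:[0,1]\to(-1,1)$ be smooth, and put $\zeta=\gamma+\theta\psi(\gamma)$. Then*
$$
\|\dot\gamma\|_H\lesssim\varepsilon^{-1}\big(\|\dot\zeta\|_H+\delta\sqrt{\theta_*}\big).
$$

*Proof.* For $w>0$ define $\gamma_w\in(0,1)$ by $\theta\psi'(\gamma_w)=w$, and put $l_w=\gamma_w+\theta\psi(\gamma_w)$. For fixed $\theta$,
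$$
\frac{\partial\gamma}{\partial\zeta}=\frac1{1+\theta\psi'(\gamma)}=\int_0^\infty 1_{\{|\zeta|<l_w\}}\frac{dw}{(1+w)^2}.
$$
Integration in $\zeta$ gives
$$
\gamma=\int_0^\infty\operatorname{clip}(\zeta,l_w)\,\frac{dw}{(1+w)^2}. \tag{7}
$$
It remains to bound the motion of the levels $l_w$. On $(0,1)$ we have
$$
\psi'=\frac{2\gamma^2(3-\gamma^2)}{(1-\gamma^2)^2},\qquad R:=\frac{\psi'}{\psi''}=\frac{\gamma(3-\gamma^2)(1-\gamma^2)}{2(3+\gamma^2)} .
$$
Hence $\psi\le(\psi')^{1/2}$, $R\le(\psi')^{-1/2}$ and $|R'|\lesssim1$. Since $\theta\partial_\theta\gamma_w=-R$, we find, with all functions evaluated at $\gamma_w$,
$$
\theta\partial_\theta l_w=\theta\psi-(1+w)R,\qquad(\theta\partial_\theta)^2l_w=\theta\psi-wR+(1+w)RR' .
$$
Both are $O\big((1+w)\sqrt{\theta/w}\big)$. Therefore $\|\dot l_w\|_H\lesssim\delta(1+w)\sqrt{\theta_*/w}$, which is integrable against $(1+w)^{-2}dw$. Differentiate (7) under the integral, and apply (6) and Minkowski's inequality. ∎

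### 4.2 Curvature of the central path

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. If $\delta=c_0\varepsilon$ and P2$(160k/\delta^2,\delta)$ holds, then for every $\mu_*>0$*
$$
\int_{\mu_*}^{(1+\delta)\mu_*}\kappa\,\frac{d\mu}\mu\lesssim\varepsilon^{-2}\nu^{1/3+\varepsilon}.
$$

*Proof.* Put $\mu=\mu_*(1+\delta t)$ for $t\in[0,1]$. Let
$$
\beta_*=\tau+2\mu_*,\qquad\theta=\rho\mu/\beta_*,\qquad\theta_*=\theta(0).
$$
Then $\theta_*\le\rho/2$ and $\theta\le1/3$.

*Step 1: a fixed small set.* Let $S=\{i:\max_t|\gamma_i(t)|>\delta\}$, and let $N$ be its complement. For $|T|\le160k/\delta^2$, Lemma 1 and P2 give
$$
\sum_{i\in T}\max_t\gamma_i^2\le2\|\gamma_T(0)\|^2+2\int_0^1\|\dot\gamma_T\|^2dt\le80k .
$$
Hence $|S|\le80k/\delta^2$, and $E_S=\rho^{-1}A_S^TA_S-I$ has norm at most $\delta$.

*Step 2: regularity.* Let $\xi=\theta\psi(\gamma_S)=\rho\chi_S/\beta_*$ and $\zeta=\gamma_S+\xi$. Differentiating (4) gives
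$$
\dot y+\rho^{-1}A_S\dot\xi=-d,\qquad d:=\beta_*^{-1}\big[(\beta-\beta_*)\dot y+\dot\beta y+A_N\dot\chi_N\big].
$$
Multiplying by $A_S^T$ we obtain $\dot\zeta=-E_S\dot\xi-A_S^Td$. Define the finite quantities
$$
X=\|\dot\xi\|_H,\quad Y=\sqrt\rho\,\|\dot y\|_H,\quad Z=\|\dot\zeta\|_H,\quad W=\sqrt\rho\,\|d\|_H,\quad U=\sqrt{\theta_*\nu}.
$$
The two identities above, and Lemma 6 applied to each coordinate in $S$, give
$$
Y\lesssim X+W,\qquad Z\lesssim\delta X+W,\qquad X\lesssim\varepsilon^{-1}(Z+U). \tag{8}
$$
In the last bound we used $\delta^2|S|\lesssim k\le\nu$.

We now bound $W$. For $i\in N$, Taylor's formula reads
$$
\psi(\gamma_i)=\int_0^\delta\psi''(l)\,\big(\gamma_i-\operatorname{clip}(\gamma_i,l)\big)\,dl .
$$
By (6), $\|\frac d{dt}\psi(\gamma_N)\|_H\lesssim\varepsilon^{-1}\delta^2\|\dot\gamma_N\|_H\le\delta\|\dot y\|_H$. By Lemma 1, $\|y\|_H+\|\psi(\gamma_N)\|_H\lesssim\sqrt\nu$. Finally, $\beta-\beta_*=2\delta\mu_*t$ and $\dot\chi_N=\delta\mu_*\psi(\gamma_N)+\mu\frac d{dt}\psi(\gamma_N)$. Since $\mu_*/\beta_*=\theta_*/\rho\le1/2$, we conclude that
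$$
W\lesssim\delta Y+\delta\theta_*\sqrt{\nu/\rho}\le\delta(Y+U).
$$
Together with (8), this gives $W+Z\lesssim\delta(X+U)$, and then $X\lesssim c_0X+U/\varepsilon$. If $c_0$ is small, the term $c_0X$ can be absorbed. Hence $X+Y\lesssim U/\varepsilon$ and $Z\lesssim U$. In particular
$$
\|\dot\zeta\|_H^2\lesssim\theta_*\nu,\qquad\|\dot\gamma\|_H^2=\|\dot y\|_H^2\lesssim\varepsilon^{-2}\nu. \tag{9}
$$

*Step 3: from regularity to curvature.* Let $\eta_i=1-|\gamma_i|$. The logarithmic derivatives of both slacks $1\mp\gamma_i$ are bounded in modulus by $|\dot\gamma_i|/\eta_i$.

Take $i\in S$ and put $Q=\eta_i+\theta/\eta_i$. From $2+\psi'(\gamma_i)\ge\eta_i^{-2}$ and $|\psi(\gamma_i)|\le1/\eta_i$ we get
$$
\eta_i(1+\theta\psi')\ge Q/3,\qquad\theta|\psi|\le Q,\qquad\big||\zeta_i|-1\big|\le Q,\qquad\sqrt{\theta_*}\le Q .
$$
Since $\dot\zeta_i=(1+\theta\psi')\dot\gamma_i+\dot\theta\psi$, it follows that
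$$
\frac{|\dot\gamma_i|}{\eta_i}\le3\delta+\frac{6|\dot\zeta_i|}{\sqrt{\theta_*}+\big||\zeta_i|-1\big|}.
$$
Apply Lemma 5 to the functions $(\zeta_i\pm1)/\sqrt{\theta_*}$ for $i\in S$, and to $\gamma_i$ for $i\in N$. By (9),
$$
\int_0^1\|\dot s/s\|_r^r\,dt\lesssim\delta^2|S|+\varepsilon^{-2}\big(\|\dot\zeta\|_H^2/\theta_*+\|\dot\gamma\|_H^2\big)\lesssim\varepsilon^{-4}\nu .
$$
We have $q\,d\mu/\mu=(\dot s/s)\,dt$, so Hölder's inequality gives
$$
\int_{\mu_*}^{(1+\delta)\mu_*}\|q\|_r\frac{d\mu}\mu\lesssim(\varepsilon^{-4}\nu)^{1/r}\le\varepsilon^{-2}\nu^{1/3+\varepsilon}.
$$
Finally, $pq=q-q^2$ and $r\le4$. By Lemma 1(c), $\kappa\le\|q\|^{1/2}+\|q\|_4\lesssim\nu^{1/4}+\|q\|_r$. ∎

Covering $[\mu_f,\mu_0]$ by intervals of ratio $1+\delta$ and applying Lemma 3 proves the main result.

**Theorem 1.** *Let $0<\varepsilon\le1/4$ and $\delta=c_0\varepsilon$. Let $A$ satisfy P1 and P2$(160k/\delta^2,\delta)$. For every $k$-sparse $\hat x$, every $\tau\ge0$ and every $e$ with $\|e\|\le\tau\sqrt{kn/m}$, the predictor–corrector method reaches a gap of at most $3n\mu_f$ in*
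$$
O\Big(\varepsilon^{-3}\Big(\frac{kn}m\Big)^{1/3+\varepsilon}\Big(1+\log\frac{\mu_0}{\mu_f}\Big)\Big)
$$
*iterations.*

## 5 Lower Bounds

In this section $e=0$ and $0\le\tau\le\rho/(60\sqrt k)$, which includes Basis Pursuit. We fix $\vartheta\in(0,1)$, and implied constants may depend on it.

Let $\bar\mu=z^Ts/(2n)$. The Euclidean neighbourhood $\mathcal N_2(\vartheta)$ consists of the strictly feasible points with $\|zs-\bar\mu\mathbf 1\|\le\vartheta\bar\mu$. A *trajectory* is a polygonal curve in $\mathcal N_2(\vartheta)$ that starts with a gap of at least $20m$ and ends with a gap of at most $1$.

As in [1], we count segments, so the bounds do not depend on how directions are computed. The method of Section 3.2 stays in $\mathcal N_2(1/3)$. On the instances below with $k\ge3$, its initial gap is at least $20m$.

### 5.1 Signals with random magnitudes

The columns outside the support make the path bend sharply, much as redundant constraints do in [4]. Each coordinate of the support causes a bend when its slack is about $\sqrt\rho$. We show that few bends occur at the same time.

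**Lemma 8.** *Let $\mu_2:=\rho/(120\sqrt k)\le\mu_1\le10\rho$ and $\beta_1=\tau+2\mu_1$. Let $\hat x$ be $k$-sparse. Suppose that its entries on a set $J$ of $\ell$ indices are independent and uniform on $[1,2]$, and that its other entries are fixed. Suppose also that, in every realization, at least $\ell'$ indices $i\in J$ have $\gamma_i(\mu_1)\le1/2$. Then, with probability at least $1-1/n$, every trajectory has*
$$
\gtrsim\frac{\ell'}{(\ell\beta_1/\sqrt\rho+\log n)\log n}
$$
*segments.*

*Proof. Step 1: reduction to a grid.* At $\mu_2$, Lemma 1(b) gives $\chi_i\ge1/2$ for all $i\in J$. Hence $1-\gamma_i\le2\mu_2<\sqrt\rho/2$. So each of the $\ell'$ indices has a *crossing value* $\mu\in[\mu_2,\mu_1]$ at which $1-\gamma_i=\sqrt\rho/2$. Some interval $I\subseteq[\mu_2,\mu_1]$ of ratio at most $2$ contains crossing values of $\gtrsim\ell'/\log n$ indices.

A trajectory runs from $\bar\mu\ge10\rho$ to $\bar\mu\le1/(2n)\le\mu_2$. It therefore has a sub-arc on which the range of $\bar\mu$ is exactly $I$. Let $(z,s)$ and $(z',s')$ lie on one segment of this sub-arc. The $j$th complementarity product at their midpoint is at least $z_js_j'/4$. Hence $s_j'/s_j\le16/(1-\vartheta)$. By Lemma 2, every central slack varies by a bounded factor over the range of $\bar\mu$ on that segment.

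Take a grid in $[\mu_2,\mu_1]$ with spacing $n^{-1/2}$ in $\log\mu$. It has $O(\sqrt n\log n)$ points. By Lemma 1(c), the slacks change by a bounded factor between neighbouring points. Call $i\in J$ *critical* at $\mu$ if
$$
\sqrt\rho/C_1\le1-\gamma_i(\mu)\le C_1\sqrt\rho\qquad\text{and}\qquad1+\gamma_i(\mu)\ge1/C_1 .
$$
If $C_1=C_1(\vartheta)$ is large enough, all indices whose crossing values are covered by one segment are critical at a common grid point. It suffices to show that, with probability at least $1-1/n$, each grid point has $O(\ell\beta_1/\sqrt\rho+\log n)$ critical indices.

*Step 2: anti-concentration.* Fix a grid point $\mu$ and a set $B\subseteq J$, and condition on the entries of $\hat x$ outside $B$. By (4), the map $\hat x_B\mapsto\gamma_B$ has Jacobian
$$
A_B^TG^{-1}A_B,\qquad G=\beta I+\mu A\operatorname{diag}(\psi'(\gamma))A^T .
$$
The Jacobian is positive definite everywhere, so the map is injective.

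Suppose that all indices of $B$ are critical. Let $S=B\cup\{i:|\gamma_i|>1/2\}$, so that $|S|\le151k$. Extend $w\in\mathbb R^B$ by zeros to $S$, and put $f=A_S(A_S^TA_S)^{-1}w$. Then $A_S^Tf=w$ and $\|f\|^2\le2\|w\|^2/\rho$. We have $\psi'(\gamma_i)\lesssim1/\rho$ on $B$ and $\psi'(\gamma_i)\lesssim1$ outside $S$. Hence $f^TGf\lesssim(\beta/\rho)\|w\|^2$. By the Cauchy–Schwarz inequality,
$$
\|w\|^4=(f^TA_Bw)^2\le(f^TGf)\,(w^TA_B^TG^{-1}A_Bw).
$$
Thus all eigenvalues of the Jacobian are $\gtrsim\rho/\beta$ on this event. The image of the event lies in a cube of side $C_1\sqrt\rho$. By change of variables, its probability is at most $(C_2\beta_1/\sqrt\rho)^{|B|}$ for some $C_2=C_2(\vartheta)$.

The probability that $j$ or more indices are critical is therefore at most $\big(3C_2\ell\beta_1/(j\sqrt\rho)\big)^j$. Take $j$ to be a large multiple of $\ell\beta_1/\sqrt\rho+\log n$, and sum over the grid. ∎

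**Theorem 2.** *Let $A$ satisfy P1 and P2$(160k,1/2)$. Fix any support of size $k$ and any signs, and draw the magnitudes independently and uniformly from $[1,2]$. With probability at least $1-1/n$, every trajectory has $\gtrsim\min\{k,\sqrt{n/m}\}/\log^2n$ segments.*

*Proof.* By changing the signs of columns we may assume that $\hat x\ge0$. Let $J$ be the support, and take $\mu_1=10\rho$. From $\|y\|\le\|b\|/\beta$ and P2 we get $\|\gamma_J(\mu_1)\|\le3\sqrt k/20$. So Lemma 8 applies with $\ell=k$, $\ell'\ge k/2$ and $\beta_1\le21\rho$. ∎

### 5.2 Worst-case signals

Theorem 2 is weak when $n/m$ is small. We now let large entries of the signal mask small ones. This delays the bends and makes them sharper.

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $\delta=c_1(k/m)^{1/4}$, and let $A$ satisfy P1 and P2$(160k/\delta,\delta)$. Then there is a $k$-sparse signal, with nonzero magnitudes in $[1,1/\delta]$, for which every trajectory has*
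$$
\gtrsim\Big(\frac km\Big)^2\,\frac{\min\{k,\nu^{1/3}\}}{\log^2n}
$$
*segments.*

*Proof.* Put
$$
\ell=\Big\lfloor\frac k{14400\,m}\min\{k,\nu^{1/3}\}\Big\rfloor,\qquad L=\frac k{60\sqrt{m\ell}} .
$$
The claim is trivial if $\ell=0$. Otherwise $2\le L\le\sqrt k/60$ and $\ell\sqrt\rho/L\lesssim1$.

*Step 1: the signal.* Take any set $J$ of $\ell$ indices. Put $E=\rho^{-1}A^TA-I$ and $g=E\mathbf 1_J$. By P1 and P2,
$$
\|g\|\ge\|A\mathbf 1_J\|/\rho-\sqrt\ell\ge\tfrac14\sqrt{\ell/\rho}.
$$
Let $M$ consist of the $k-\ell$ indices outside $J$ with the largest $|g_j|$, and let $g_*=\min_{j\in M}|g_j|$. By P2, $\|g\|^2\le\delta^2\ell+ng_*^2$. Hence
$$
g_*\ge\tfrac15\sqrt{\ell/m}.
$$
Let $\sigma_j=-\operatorname{sgn}g_j$ on $M$ and $\sigma_j=0$ elsewhere. Set $\hat x_M=\sigma_M/\delta$, draw $\hat x_J$ uniformly from $[1,2]^J$, and set the other entries to zero.

*Step 2: the central point with $\beta_1=\rho/L$.* Put $h=\hat x-\chi$ and $V=Lh$. By (4) and Lemma 1(b),
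$$
\gamma=V+EV,\qquad\|h\|\le\|V\|\le13\sqrt k .
$$
Let $S=J\cup M\cup\{j:|\gamma_j|>\sqrt\delta\}$, with complement $N$. By Lemma 1(a), $|S|\le160k/\delta$. On $N$ we have $|V_j|\le2\rho|\gamma_j|^3$. Therefore
$$
\|V_N\|\lesssim\rho\delta\sqrt\nu,\qquad\|V_N\|_1\lesssim\sqrt\delta\,k .
$$
It follows that $\|\gamma_S-V_S\|\le\delta\|V_S\|+\rho^{-1}\|A_S\|\|V_N\|\lesssim\delta\sqrt k$.

We compare $V$ with $\sigma$ on the three parts of $S$.

- On $J$ we use $|\gamma_j|\le1$.
- On $S\setminus(J\cup M)$ we have $V_j\gamma_j\le0$, so $|V_j|\le|\gamma_j-V_j|$.
- On $M$ we have $|\gamma_j-\sigma_j|\le2\delta+4\delta|h_j|$. This is clear if $|h_j|>1/(2\delta)$. Otherwise $\sigma_j\chi_j\ge1/(2\delta)$, which gives $1-\sigma_j\gamma_j\le2\delta\mu_1\le2\delta$.

Altogether $\|V_S-\sigma_S\|\lesssim\delta\sqrt k+\sqrt\ell$.

*Step 3: masking.* We have $\|g_S\|\le\delta\sqrt\ell$, and $|g_j|\le g_*$ on $N$. Hence
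$$
-g^TV\ge(k-\ell)g_*-C\delta^2\sqrt{k\ell}-C\delta\ell-C\sqrt\delta\,kg_* .
$$
Note that $\delta^2\sqrt{k\ell}\le5c_1^2kg_*$. For small $c_1$, the right-hand side is therefore at least $kg_*/3-\ell\ge4L\ell-\ell$. Thus
$$
\sum_{i\in J}V_i=\sum_{i\in J}\gamma_i-g^TV\ge4L\ell-2\ell\ge3L\ell .
$$
The terms with $V_i>2L$ contribute at least $L\ell$ to this sum. Since $\|V\|\le13\sqrt k$, there are at least $L^2\ell^2/(169k)\gtrsim\ell k/m$ of them. Each has $\chi_i=\hat x_i-V_i/L<0$, and so $\gamma_i<0$.

Lemma 8 now applies with $\ell'\gtrsim\ell k/m$ and $\ell\beta_1/\sqrt\rho\lesssim1$. ∎

**Corollary 1 (cube-root law).** *Let $A$ be a random partial transform with $n^{1/3}\le m\le n/2$, and let $k=\lfloor m/\log^{17}n\rfloor$. With probability $1-o(1)$, both of the following hold for Basis Pursuit.*

1. *For every $k$-sparse signal, the predictor–corrector method stops after $O\big(n^{1/3}\log^3n\,(1+\log(\mu_0/\mu_f))\big)$ iterations.*
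2. *For some $k$-sparse signal with nonzero magnitudes in $[1,\log^5n]$, every trajectory has at least $n^{1/3}/\log^{O(1)}n$ segments.*

*Proof.* By (2), the hypotheses of Theorem 3 hold, and so do those of Theorem 1 with $\varepsilon=1/\log n$. ∎

For $k\approx n^{1/3}$ and $m\approx k\log^9n$, Theorems 1 and 2 give the same law for every fixed support and sign pattern, with random magnitudes. In that regime the hard instances are typical.

### 5.3 Long-step methods

Now let $\tau=0$, and write $\mu$ for $\bar\mu$. A *long-step method* chooses $\sigma\in[0,1]$ and $\alpha\in(0,1]$ at each iteration, by any rule. It moves by $\alpha(\Delta z,\Delta s)$, where $(\Delta z,\Delta s)\in\mathcal L$ solves
$$
s\Delta z+z\Delta s=\sigma\mu\mathbf 1-zs .
$$
Its iterates must be strictly feasible and lie in the wide neighbourhood $zs\ge\vartheta\mu\mathbf 1$; see [17].

**Theorem 4.** *There is $c=c(\vartheta)>0$ with the following property. Let $A$ satisfy P1 and P2$(k+1,c^2k^{-4})$, and let $\rho\le c^2k^{-2}$. Let $\hat x_i=1/l_i$ with $l_i=\frac45+\frac i{5k}$ for $i\le k$, and $\hat x_i=0$ for $i>k$. Then every long-step method started at the central point with $\mu_0=2\rho/3$ needs at least $k$ iterations to halve the gap.*

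*Proof.* Suppose that the gap is first halved at iteration $T\le k$. Shorten the last step so that it ends at $\mu_0/2$. We will use the neighbourhood condition only at points from which a step is taken. Put
$$
J=\{1,\dots,k\},\qquad N=J^c,\qquad\delta=c^2k^{-4},\qquad\eta=ck^{-7/2},
$$
so that $k^3\eta^2=\delta$ and $\delta\sqrt k=c\eta$. A superscript $+$ marks the next iterate.

*Step 1: recurrences.* We have $\mu^+=(1-\alpha+\alpha\sigma)\mu$. With $\pi=z_js_j$,
$$
z_j^+/z_j+s_j^+/s_j=2+\alpha(\sigma\mu/\pi-1).
$$
Hence $z_j^+\le2z_j/\vartheta$. By the inequality of arithmetic and geometric means, $\pi^+\le\max\{\pi,\mu^2/\pi\}$. So all products stay at most $\mu_0/\vartheta\lesssim\rho$.

In terms of $x=u-v$ and $w=u+v$, the Newton equations read
$$
\begin{aligned}
x^+&=(1-\alpha)x+\alpha\sigma\mu\varphi(\gamma)+G(\gamma^+-\gamma),\qquad G:=\frac{w+\gamma x}{1-\gamma^2},\\
w^+&=(1-\alpha)w+\frac{2\alpha\sigma\mu+(x+\gamma w)(\gamma^+-\gamma)}{1-\gamma^2}.
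\end{aligned}\tag{10}
$$
Define $\xi^0=2\mu_0y^0$ and $\xi^+=(1-\alpha)\xi+2\mu\big(y^+-(1-\alpha\sigma)y\big)$, and put $\chi=x-A^T\xi$. Then $\chi^0=\mu_0\psi(\gamma^0)$, and
$$
\xi=A(\hat x-\chi),\qquad\chi^+=(1-\alpha)\chi+\alpha\sigma\mu\psi(\gamma)+(G-2\mu)(\gamma^+-\gamma). \tag{11}
$$
The vector $f=y-\xi/(2\mu)$ satisfies $f^0=0$ and
$$
f^+=(1-\alpha\sigma)f+\frac{\alpha(1-\sigma)}{2\mu}\,\xi-\Big(\frac1{2\mu^+}-\frac1{2\mu}\Big)\xi^+ .
$$
The coefficients of $\xi$ and $\xi^+$ are at most $\frac1{2\mu^+}-\frac1{2\mu}$ in modulus, and these bounds telescope. Hence there are scalars $c_{tj}$ such that
$$
y^t=\sum_{j\le t}c_{tj}\xi^j,\qquad\sum_j|c_{tj}|\lesssim1/\rho. \tag{12}
$$
Let $\lambda^t=\rho\sum_jc_{tj}$. Then $\lambda^0=3/4$ and $\lambda^+=(1-\alpha\sigma)\lambda+\alpha\rho/(2\mu)$. By induction $\lambda\le\rho/(2\mu)$. It follows that $\lambda^+-\lambda\ge\frac34(\mu-\mu^+)/\mu_0$. So $\lambda$ is nondecreasing, and $\lambda^T\ge9/8$.

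*Step 2: coordinates outside the support.* We claim that at all iterates
$$
\|\gamma_N\|_\infty\le\eta,\qquad\|y\|\lesssim\sqrt\nu,\qquad\|\chi_N\|\lesssim\delta\rho\sqrt\nu. \tag{13}
$$
Let $d$ be the distance from a dual feasible $y$ to the range of $A_J$. Since $\|\gamma_J\|\le\sqrt k$, property P2 gives
$$
\|y\|\le\sqrt{2\nu}+d,\qquad\|\gamma_N\|_\infty\le2\delta\sqrt k+\sqrt{2\rho}\,d. \tag{14}
$$
On the central path, $\|\gamma_N\|_\infty\le\eta$ implies $d\lesssim\eta^2\|y\|$ by (4). Then (14) gives $\|\gamma_N\|_\infty\le\eta/2$. By continuity from $\mu=\infty$, the claim holds at the starting point.

Suppose that (13) holds up to time $t<T$. On $N$ we have $u,v\lesssim\rho$ at these times. Summing (10) over at most $k$ steps gives successively, on $N$,
$$
|x|\lesssim k\eta\rho,\qquad|w-2\mu|\lesssim k^2\eta^2\rho,\qquad|G-2\mu|\lesssim k^2\eta^2\rho .
$$
Let $Y=\max_{j\le t+1}\|y^j\|$. By (11), $\|\chi_N^j\|\lesssim k^3\eta^2\rho Y=\delta\rho Y$ for $j\le t+1$. By (11) and (12), $d\lesssim\delta Y$ at these iterates. Now (14) gives $Y\lesssim\sqrt\nu$ and $\|\gamma_N^{t+1}\|_\infty\lesssim\delta\sqrt k=c\eta$. The constants do not depend on $t$. This proves (13) for small $c$.

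*Step 3: coordinates in the support.* The definition of $\xi$ gives $\|\xi\|\lesssim k\rho\sqrt\nu$. By (11) and (13), $\|(\hat x-\chi)_J\|\lesssim k^{3/2}$. So for $i\in J$,
$$
a_i^T\xi/\rho=\hat x_i-\chi_i+O(\delta k^{3/2}). \tag{15}
$$
Substitute $\chi_i=x_i-a_i^T\xi$, and use (12) and $\rho\le c^2/k^2$. This yields
$$
|\gamma_i^t-\lambda^t\hat x_i|\lesssim\max_{j\le t}|x_i^j|+c^2/k. \tag{16}
$$

Put $h=1/(20k)$, and let $t_i$ be the first time at which $\lambda^t>(1-2h)l_i$. Then $1\le t_i\le T$. We show by induction that
$$
|\gamma_i^t-\lambda^t\hat x_i|\le h\qquad\text{for all }t\le t_i .
$$
At $t=0$ the left side of (15) equals $\frac43\gamma_i$, and $\chi_i$ has the sign of $\gamma_i$. Since $\hat x_i\le5/4$, we get $|\gamma_i^0|\le31/32$. Hence $|x_i^0|\lesssim\rho$, and (16) gives the claim.

If the claim holds up to a time $t<t_i$, then $1-|\gamma_i|\ge h$ up to that time. By Step 1, $u_i,v_i\lesssim\rho/h\lesssim c^2/k$ up to time $t+1$. Then (16) gives the claim at time $t+1$.

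Since $\gamma_i<1$, we conclude that $(1-2h)l_i<\lambda^{t_i}<(1+h)l_i$. These $k$ intervals are disjoint, because $l_{i+1}-l_i=4h$. So the times $t_i$ are distinct, and $T\ge k$. ∎

When $\rho\asymp k^{-2}$, the bound of Theorem 4 is $\Omega(\nu^{1/3})$. Thus long steps cannot improve the exponent of $\nu$ in Theorem 1. By (2), the theorem applies to random partial transforms with $m\asymp k^9\log^4n$, where it gives $n^{1/11-o(1)}$ iterations.

The linear programs of this section are well conditioned in Renegar's sense, as defined in [5]. By P1, every unit vector equals $F^Tz$ for some $z\ge0$ of norm $1$. A geometric series then shows that the primal problem stays feasible under all data perturbations of norm less than $1$. So does the dual problem, with $y=0$. The condition number is therefore at most the Frobenius norm of the data, which is $O(\sqrt n)$.

## 6 Conclusions

Orthonormal rows and restricted isometry, which were used in [7] to build a preconditioner, also control the curvature of the central path. They lower the worst-case iteration exponent from $1/2$ to $1/3+O(\delta)$. When the RIP parameters are optimal up to logarithms and $m\ge n^{1/3}$, the count in the Euclidean neighbourhood is $n^{1/3}$ up to logarithms. A general $O(\log n)$ bound fails both there and for classical long-step methods.

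Some questions remain open. We do not know whether the term $O(\delta)$ is necessary when $\delta$ is fixed. The long-step lower bound matches Theorem 1 in terms of $\nu$, but not in terms of $n$. Finally, the implementation in [7] uses separate primal and dual step lengths and enforces no neighbourhood, so our lower bounds do not cover it.
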